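# Sharp Uncertainty Principles for Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrent network with $S$ states cannot accurately recall an input seen $K>S$ steps earlier. François, Orvieto and Bach (2025) quantified this uncertainty principle up to constant factors. We determine it exactly. When $S/K\to\tau<1$, complex eigenvalues recall the most energetic fraction $\tau$ of the input spectrum and no more, for every stationary input. Real eigenvalues follow a different law. On white noise they recall a fraction $\arcsin(\tau)/\pi$ of the variance. They therefore need $\pi$ times as many states when $1\ll S\ll K$, and their loss stays above $1/2$ for every $\tau<1$. We also find the exact cost in weight norm, using the group-norm capacity that Kim and Kang (2022) introduced for Fourier neural operators. Networks with real eigenvalues, any width, depth $o(K)$ and capacity $e^{\beta K}$ recall precisely the frequencies with $|\sin\omega|\le 2\beta/\pi$.

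## 1 Introduction

Linear recurrences provide the memory of many sequence models. Two designs are common. One uses complex eigenvalues, as in S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023). The other uses real eigenvalues, either positive as in Mamba (Gu and Dao, 2024) or of both signs (Grazzi et al., 2025). In this study, we ask how much a time-invariant recurrence of each kind can remember, given a budget on its states or on its weights.

Our starting point comes from operator learning. Kim and Kang (2022) bound a Fourier layer with $k$ modes by applying Hölder's inequality across the modes. This yields $k^{1/p^*}$ times a $(p,q)$ group norm of the weight tensor, and peeling off the layers gives a product called the capacity. They use it to bound a Rademacher complexity. We apply the same peeling to a recurrent network at complex frequencies. There it limits the growth of the transfer function, and hence the delay that the network can produce. Their truncated Fourier layer also reappears: with slight damping, it is an asymptotically optimal recurrent network with complex eigenvalues.

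### 1.1 Overview of linear recurrent networks

A linear recurrent network updates a state by $x_t=Ax_{t-1}+Bu_t$ and outputs $y_t=Cx_t$. We call the eigenvalues of $A$ its *modes*. In the copy task, the input $u$ is a stationary scalar sequence of unit variance and the target is $u_{t-K}$. The loss is $\mathbb E|y_t-u_{t-K}|^2$. The zero network has loss one, so we call one minus the loss the *recall*. A shift register with $K+1$ states has loss zero. The problem is to find what can be done with fewer.

### 1.2 The uncertainty principle

For independent inputs, Jaeger (2002) showed that the recalls at all delays sum to at most $S$. Gonon et al. (2020) bounded this sum for dependent inputs, and Haruna and Nakajima (2026) gave lower bounds on the memory of random networks.

François, Orvieto and Bach (2025) studied the best network for a single delay. For white noise, they proved that the recall is at most $S/(K+1)$. They also constructed filters with recall close to $S/(2K)$ when $1\ll S\ll K$. For inputs with covariance $\rho^{|k|}$, they proved the upper bound $3S/((1-\rho)K)$. Ran-Milo et al. (2024) showed that accurate copying over a finite horizon with real modes requires the dimension or the weights to be exponentially large. In control theory, Glover et al. (1990) studied the approximation of a fixed delay system as the order grows.

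These results leave three questions open.

1. What is the optimal recall, and how does it depend on the input spectrum?
2. Are real modes weaker even when the weights are unrestricted?
3. How much recall does a given weight norm allow?

### 1.3 Our Contributions

We answer the three questions with matching upper and lower bounds. Theorem 1 treats complex modes and every stationary input. Theorem 2 treats real modes with a state budget, and Theorem 3 treats deep networks with real modes and a capacity budget. These two theorems cover all purely nondeterministic inputs. Theorem 4 gives the sharp constants for $1\ll S\ll K$. For white noise, the limiting recalls are as follows.

| Modes | $S/K\to\tau<1$, any weights | Capacity $e^{\beta K}$, any number of modes |
|---|---|---|
| complex | $\tau$ | $1$ |
| in $(-1,1)$ | $\frac1\pi\arcsin\tau$ | $\frac2\pi\arcsin\min(1,2\beta/\pi)$ |
| in $[0,1)$ | $\frac1\pi\arcsin\tau$ | $\frac2\pi\arcsin\min(1,\beta/\pi)$ |

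## 2 Preliminary

**Notation.** We identify $z=e^{i\omega}$ on the unit circle $\mathbb T$ with $\omega\in(-\pi,\pi]$. Normalized Lebesgue measure is $m$, and $\|\cdot\|$ is the norm of $L^2(m)$. The projections onto nonnegative and negative frequencies are $\mathcal P_+$ and $\mathcal P_-$. The Hardy space $H^2$ is the range of $\mathcal P_+$, and $H^\infty$ consists of its bounded elements. The exponent conjugate to $p$ is $p^*$. In estimates, $C$ denotes a constant independent of $K$ and $S$.

**Input spectrum.** The input has a spectral probability measure $\mu$, characterized by
$$\mathbb E\Big|\sum_kc_ku_{t-k}\Big|^2=\int\Big|\sum_kc_kz^k\Big|^2d\mu .$$
We write $\mu=w\,m+\mu_s$ with $\mu_s$ singular. The decreasing rearrangement of $w$ on $(0,1)$ is $w^*$. White noise has $\mu=m$.

The input is *regular*, or purely nondeterministic, if $\mu_s=0$ and $\log w\in L^1(m)$. Every stationary ARMA process is regular. For a regular input, there is a function $G$, analytic and bounded by one on $\{|z|>1\}\cup\{\infty\}$, with $|G|^2=\min(w,1)$ almost everywhere on $\mathbb T$. It is the reflection of the outer function with this modulus.

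**Classical tools.** The Fejér–Riesz theorem states that a nonnegative trigonometric polynomial of degree at most $r$ equals $|g|^2$ for a polynomial $g$ of degree at most $r$. If it is strictly positive, $g$ can be chosen without zeros in the closed disc. Van der Corput's lemma states that $|\int_Ie^{i\psi}|\le3/\lambda$ if $\psi'$ is monotone and $|\psi'|\ge\lambda$ on the interval $I$ (Stein, 1993, Chapter VIII).

**Definition 1 (Linear recurrent network).** For a list $\mathbf a=(a_1,\dots,a_S)$ in the open unit disc, let
$$X_{\mathbf a}=\Big\{\frac{P(z)}{\prod_s(1-a_sz)}:\ \deg P<S\Big\}.$$
A network with modes $\mathbf a$ has transfer function $c(z)=C(I-zA)^{-1}B\in X_{\mathbf a}$.

Conversely, perturbing the modes and taking partial fractions shows that each element of $X_{\mathbf a}$ is a uniform limit on $\mathbb T$ of diagonal networks $\sum_{s\le S}b_s/(1-a_s'z)$. Real or nonnegative modes can be kept so. Optimal losses are therefore the same for diagonal and general $A$.

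**Definition 2 (Deep diagonal network).** A network of depth $D$ has widths $n_0=1,n_1,\dots,n_{D-1},n_D=1$. Layer $i$ has $k_i$ modes $a_{i,s}$ in the open unit disc and a weight tensor $R_i=(R_{i,s})_{s\le k_i}$, where $R_{i,s}\in\mathbb C^{n_i\times n_{i-1}}$. The transfer function is
$$c(z)=T_D(z)\cdots T_1(z),\qquad T_i(z)=\sum_{s\le k_i}\frac{R_{i,s}}{1-a_{i,s}z}.$$
Skip connections and channel mixing correspond to the mode $0$.

**Definition 3 (Loss).** The loss of $c$ at delay $K$ is $L(c)=\int|c-z^K|^2d\mu$.

## 3 Recall bounds for linear recurrent networks

We first prove lemmas that limit the delay a network can produce. We then give two constructions, and combine the two sides in the main theorems.

### 3.1 Mathematical Setup

**Definition 4 (Group delay).** Put
$$\Theta_{\mathbf a}(z)=\prod_s\frac{z-\bar a_s}{1-a_sz},\qquad d_a(\omega)=\frac{1-|a|^2}{|1-ae^{i\omega}|^2},\qquad d_{\mathbf a}=\sum_sd_{a_s}.$$
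On $\mathbb T$ we have $|\Theta_{\mathbf a}|=1$ and $\frac{d}{d\omega}\arg\Theta_{\mathbf a}=d_{\mathbf a}$. Also $\int d_{\mathbf a}\,dm=S$.

**Definition 5 (Weight norms and capacity).** Fix $p,q\in[1,\infty]$. The norm $\|R_i\|_{p,q}$ is the $\ell_p$ norm over modes and input channels, followed by the $\ell_q$ norm over output channels. The capacity of a deep network is
$$\gamma_{p,q}=\prod_{i=1}^Dk_i^{1/p^*}\,n_i^{(1/p^*-1/q)_+}\,\|R_i\|_{p,q}.$$
This is the capacity of Kim and Kang (2022) for the Fourier part of a layer, with their width factors included. For one layer it equals $S^{1/p^*}\|b\|_p$.

**Definition 6 (Hypothesis classes).** We write $L_{\mathbb C}(S,K)$, $L_{\mathbb R}(S,K)$ and $L_+(S,K)$ for the infimum of $L(c)$ over networks with $S$ modes in the open disc, in $(-1,1)$ and in $[0,1)$, respectively.

We write $L^{\rm cap}_{\mathbb R}(\gamma,D,K)$ and $L^{\rm cap}_+(\gamma,D,K)$ for the infimum over deep networks with modes in $(-1,1)$ or $[0,1)$, depth at most $D$ and $\gamma_{p,q}\le\gamma$. Widths and numbers of modes are unrestricted.

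Every class contains the zero network. In lower bounds we may thus assume $L(c)\le1$, which gives $\|c\|_{L^2(\mu)}\le2$.

**Definition 7 (Slow frequency).** Let the input be regular, and let $c_K$ be networks with real modes, indexed by a sequence $K\to\infty$. A frequency $\omega_0$ with $\sin\omega_0\ne0$ is *slow* if there are $\delta,\eta>0$ and $0\le\epsilon_K\to0$ such that, for large $K$,
$$|(c_KG)(e^{y+i\omega})|\le y^{-1/2}e^{\epsilon_KK+(1-\eta)Ky}\qquad(|\omega-\omega_0|\le3\delta,\ 0<y\le\delta).$$
In words, near $\omega_0$ the networks grow more slowly outside the circle than the target $z^K$.

### 3.2 Main Results

The first lemma is standard (Garcia et al., 2016, Chapter 5).

**Lemma 1 (Model spaces).** The space $X_{\mathbf a}$ is the orthogonal complement of $\Theta_{\mathbf a}H^2$ in $H^2$. The orthogonal projection of $L^2(m)$ onto it is
$$\Pi f=\mathcal P_+f-\Theta_{\mathbf a}\mathcal P_+(\overline{\Theta_{\mathbf a}}f).$$
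It has an orthonormal basis $e_1,\dots,e_S$ with $|e_s|^2=d_{a_s}$ on $\mathbb T$.

The next lemma carries the peeling argument of Kim and Kang (2022, Lemma 3) off the unit circle.

**Lemma 2 (Peeling).** A network of depth at most $D$ with real modes satisfies
$$|c(z)|\le\gamma_{p,q}\,|\sin\arg z|^{-D}\qquad(z\notin\mathbb R).$$

*Proof.* The distance from $1$ to the line $\mathbb Rz$ is $|\sin\arg z|$. Hence $|1-az|\ge|\sin\arg z|$ for real $a$. Hölder's inequality over modes and input channels gives
$$|(T_i(z)v)_j|\le\frac{\sum_{s,l}|R_{i,s,jl}||v_l|}{|\sin\arg z|}\le\frac{k_i^{1/p^*}\|R_{i,\cdot,j\cdot}\|_p\,\|v\|_{p^*}}{|\sin\arg z|}.$$
Take the $\ell_{p^*}$ norm over $j$, use $\|\cdot\|_{p^*}\le n_i^{(1/p^*-1/q)_+}\|\cdot\|_q$, and iterate over the layers. ∎

The following lemma is a weighted form of the counting argument of Jaeger (2002) and François et al. (2025).

**Lemma 3 (Counting modes).** Let $g\in H^\infty$ and $f\in L^\infty(m)$, and suppose $\mathcal P_+(fg)\in X_{\mathbf a}$. Then
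$$\int|f-z^K|^2|g|^2dm\ \ge\ \|g\|^2-\frac1{K+1}\int|g|^2d_{\mathbf a}\,dm .$$

*Proof.* The left side is at least $\|\mathcal P_+(fg)-z^Kg\|^2\ge\|g\|^2-\|\Pi(z^Kg)\|^2$.

Multiplication by $z$ preserves $\Theta_{\mathbf a}H^2$, so $\Pi(z^{k+1}g)=\Pi(z\,\Pi(z^kg))$. Thus $\|\Pi(z^kg)\|$ is nonincreasing for $k\ge0$. By Bessel's inequality,
$$(K+1)\|\Pi(z^Kg)\|^2\le\sum_s\sum_{k=0}^K|\langle z^k,\bar ge_s\rangle|^2\le\sum_s\|\bar ge_s\|^2=\int|g|^2d_{\mathbf a}\,dm.\qquad∎$$

**Lemma 4 (Slow frequencies are not recalled).** Suppose $L(c_K)\le1$ and every point of an open set $O$ is slow. Then $\liminf L(c_K)\ge\mu(O)$.

*Proof.* Pass to a subsequence that attains the lower limit and along which $c_Kz^{-K}$ converges weakly in $L^2(\mu)$ to some $\phi$. By weak lower semicontinuity, the lower limit is at least $\int|\phi-1|^2d\mu$. It suffices to show that $\phi=0$ almost everywhere near each slow point $\omega_0$.

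Shrink $\delta$ so that $J=[\omega_0-3\delta,\omega_0+3\delta]$ contains no multiple of $\pi$. For $\zeta=\omega-iy$, put
$$F_K(\zeta)=(c_KG)(e^{i\zeta})\,e^{-iK\zeta}.$$
For each $K$, this function is bounded and analytic on $\omega\in J$, $0<y\le\delta$, and $|F_K|\le y^{-1/2}e^{\epsilon_KK-\eta Ky}$. Since $|G|^2\le w$, its boundary values are bounded in $L^2(J)$ and converge weakly to $\phi G$.

Choose $\Lambda=\Lambda_K$ with $\Lambda/K\to0$ and $\Lambda/(1+\epsilon_KK)\to\infty$. Let $k_\Lambda(\zeta)=\sqrt{\Lambda/\pi}\,e^{-\Lambda\zeta^2}$. For $|x-\omega_0|\le\delta$, apply Cauchy's theorem to replace $J$ by the other three sides of the rectangle. Boundedness of $F_K$ justifies the use of its boundary values. On the two vertical sides, $\operatorname{Re}(x-\zeta)^2\ge3\delta^2$. We obtain
$$\Big|\int_JF_K(\omega)k_\Lambda(x-\omega)\,d\omega\Big|\le C\sqrt\Lambda\,\Big(e^{\epsilon_KK-3\Lambda\delta^2}+e^{\epsilon_KK-\eta\delta K+\Lambda\delta^2}\Big)\to0,$$
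uniformly in $x$.

Let $v$ be continuous and supported in $[\omega_0-\delta,\omega_0+\delta]$. The last display gives $\int_JF_K\,(v*k_\Lambda)\to0$. Since $v*k_\Lambda\to v$ in $L^2$, we also have $\int_JF_Kv\to0$. Hence $\phi G=0$ almost everywhere near $\omega_0$. Finally, $G\neq0$ almost everywhere. ∎

We next determine where real modes can place their group delay. For real $a$ and $0<\omega<\pi$, substituting $\tan(\omega/2)$ gives
$$d_a(\omega)\sin\omega=\operatorname{sech}(x-\ell),\qquad x=\log\tan\frac\omega2,\quad \ell=\log\frac{1-a}{1+a}.\tag{1}$$
We set $d_{\pm1}=0$ on $(0,\pi)$.

**Lemma 5 (Group delay of real modes).**

(i) Let $\nu$ be a positive measure on $[-1,1]$ of mass $\tau<1$, and let $d=\int d_a\,d\nu(a)$. Then $\{\omega\in(0,\pi):d(\omega)<1\}$ is an interval of length at least $\pi-\arcsin\tau$. If $\nu$ is carried by $[0,1]$, its right endpoint is $\pi$.

(ii) Let $0<\omega_1<\omega_2<\pi$ with $\omega_2-\omega_1>\pi/2$. Some convex combination of two functions $d_a$, $a\in(-1,1)$, is at least $1/\sin(\omega_2-\omega_1)$ on $[0,\omega_1]\cup[\omega_2,\pi]$.

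(iii) Let $0<\omega_1<\pi/2$. For some $a\in(0,1)$, we have $d_a\ge1/\sin\omega_1$ on $[0,\omega_1]$.

*Proof.* For $0<\omega_1<\omega_2<\pi$, write their $x$-coordinates as $\bar x-h$ and $\bar x+h$. Define
$$\Psi(u)=\tanh h\,\big(\operatorname{sech}(u-h)+\operatorname{sech}(u+h)\big)=\frac{2\sinh h\cosh u}{\sinh^2h+\cosh^2u}.$$
Then $\Psi\le1$, with equality exactly when $\cosh u=\sinh h$.

The subtraction formula for the tangent gives $\tan\frac{\omega_2-\omega_1}2=\sinh h/\cosh\bar x$. Therefore
$$\sin(\omega_2-\omega_1)=\Psi(\bar x)=\tanh h\,(\sin\omega_1+\sin\omega_2).$$
Together with (1), this yields
$$\frac{d_a(\omega_1)\sin\omega_1+d_a(\omega_2)\sin\omega_2}{\sin\omega_1+\sin\omega_2}=\frac{\Psi(\bar x-\ell)}{\sin(\omega_2-\omega_1)}.\tag{2}$$
Note also that $d_a=(1-a^2)/(1+a^2-2a\cos\omega)$ is convex in $\cos\omega$, and is nonincreasing on $(0,\pi)$ if $a\ge0$.

(i) By (1), $d(\omega)\ge1$ implies $\sin\omega\le\tau$. By (2), $d(\omega_1)\ge1$ and $d(\omega_2)\ge1$ imply $\sin(\omega_2-\omega_1)\le\tau$. By convexity, $\{d<1\}$ is an open interval, and it contains $\pi/2$. Its complement in $\mathbb R/\pi\mathbb Z$ is an arc through $0$. Any two points of this arc satisfy $|\sin(\omega-\omega')|\le\tau<1$, so its length is at most $\arcsin\tau$. The last claim follows from monotonicity.

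(ii) Here $\sinh h>\cosh\bar x$, so there is $u_0>|\bar x|$ with $\cosh u_0=\sinh h$. Take the two modes with $u=\bar x-\ell=\pm u_0$.

The ratio $d_a(\omega_1)/d_a(\omega_2)$ is proportional to $\cosh(u+h)/\cosh(u-h)$. It increases with $u$ and equals one at $u=\bar x$, where $a=0$. Thus $d_a(\omega_1)-d_a(\omega_2)$ has opposite signs for the two modes, and some convex combination takes equal values at $\omega_1$ and $\omega_2$. By (2), the common value is $1/\sin(\omega_2-\omega_1)$. Convexity in $\cos\omega$ gives the claim.

(iii) Take $\ell=\log\tan(\omega_1/2)<0$ in (1) and use monotonicity. ∎

We turn to the constructions. The first is a Fourier layer at resolution $N$ whose modes are moved slightly inside the disc. In signal processing this is a frequency-sampling filter (Rabiner and Gold, 1975). The modes of François et al. (2025) correspond to $N=2K$. We take $N$ just above $K$.

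**Lemma 6 (Damped Fourier layer).** Let $\varphi=\sum_t\hat\varphi(t)z^t$ be smooth, $0<\varepsilon\le1$ and $\alpha\ge1$. Put $N=\lfloor(1+\varepsilon)K\rfloor+1$, $r=e^{-\alpha/K}$, $\omega_j=2\pi j/N$, $a_j=re^{-i\omega_j}$ and
$$c(z)=\frac1N\sum_{j=0}^{N-1}\frac{\varphi(\omega_j)\,a_j^{-K}}{1-a_jz}.$$
Then, on $\mathbb T$,
$$c-z^K\varphi=\frac{r^Nz^{N+K}\varphi+\Delta}{1-r^Nz^N},\qquad\Delta=\sum_{t\in\mathbb Z}\Delta_t,\qquad r^N\le e^{-\alpha}.\tag{3}$$
Each $\Delta_t$ consists of at most two monomials, with exponents congruent to $K+t$ modulo $N$. Their coefficients have total modulus at most $C_{\alpha,\varepsilon}|t||\hat\varphi(t)|/K$.

*Proof.* The $k$th Taylor coefficient of $c$ is $r^{k-K}\sum_{t\equiv k-K}\hat\varphi(t)$, with congruence modulo $N$. Let $[t]$ be the representative of $t$ in $[-K,N-K)$. Then
$$(1-r^Nz^N)\,c=\sum_t\hat\varphi(t)\,r^{[t]}z^{K+[t]}.$$
This is (3) with $\Delta_t=\hat\varphi(t)(r^{[t]}z^{K+[t]}-z^{K+t})$. If $|t|\le\varepsilon K$, then $[t]=t$ and $|r^t-1|\le\alpha e^\alpha|t|/K$. Otherwise $r^{[t]}+1\le(e^\alpha+1)|t|/(\varepsilon K)$. ∎

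**Lemma 7 (Projection).** Let $\mathbf a=\mathbf a^{(K)}$ consist of $O(K)$ modes in a fixed compact subset of $(-1,1)$. Let $\varphi:\mathbb T\to[0,1]$ be fixed, smooth and even. Suppose $d_{\mathbf a}\ge(1+\eta)K$ on its support, for a fixed $\eta>0$. Then $c=\Pi(z^K\varphi)$ has real coefficients, $\|c\|\le1$, and $c-z^K\varphi\to0$ uniformly on $\mathbb T$.

*Proof.* The first two claims follow from Lemma 1, since $z^K\varphi$ and $\Theta_{\mathbf a}$ have real Fourier coefficients. Moreover,
$$z^K\varphi-c=\mathcal P_-(z^K\varphi)+\Theta_{\mathbf a}\mathcal P_+(\overline{\Theta_{\mathbf a}}z^K\varphi).$$
The first term is bounded by $\sum_{t<-K}|\hat\varphi(t)|\to0$.

For $n\ge0$, the $n$th Fourier coefficient of $\overline{\Theta_{\mathbf a}}z^K\varphi$ is $\int\varphi e^{-i\psi}dm$. Here $\psi'=d_{\mathbf a}-K+n\ge\eta K+n$ on the support of $\varphi$, and $\psi'',\psi'''=O(K)$. Two integrations by parts bound this coefficient by $C(K+n)^{-2}$. The sum over $n\ge0$ is $O(1/K)$. ∎

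We now prove the main theorems.

**Theorem 1 (Complex modes).** Let $\mu$ be any spectral measure. If $K\to\infty$ and $S/K\to\tau\in(0,1]$, then
$$L_{\mathbb C}(S,K)\to\int_\tau^1w^*(t)\,dt .$$

*Proof. Lower bound.* We may assume $\tau<1$. The difficulty is that $c$ can be very large where $w$ is small. We first truncate $c$ in a way that adds no modes.

Write $c=P/Q$ as in Definition 1. Fix $\varepsilon>0$ and put $f=c/(1+\varepsilon|c|^2)$ on $\mathbb T$. Then $|f-z^K|^2\le C_\varepsilon:=(1+\varepsilon^{-1/2})^2$. Since $f$ is pointwise a convex combination of $c$ and $0$,
$$|f-z^K|^2\le|c-z^K|^2+\varepsilon|c|^2\le(1+2\varepsilon)|c-z^K|^2+2\varepsilon.\tag{4}$$

Let $\lambda=w^*(\tau)$ and $v=\min(w,\lambda)$. Apply the Fejér–Riesz theorem to a Fejér mean of $v$. This gives a polynomial $g$, of some degree $r$ independent of $K$, with $|g|^2\le\lambda$ and $\int\big||g|^2-v\big|\,dm\le\varepsilon/C_\varepsilon$.

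The same theorem gives $|Q|^2+\varepsilon|P|^2=|Q_1|^2$, where $\deg Q_1\le S$ and $Q_1$ has no zeros in the closed disc. Hence
$$fg=F\,\bar h,\qquad F=Pg/Q_1,\qquad h=Q/Q_1\in H^\infty .$$
We have $F\in X_{\mathbf a'}$, where $\mathbf a'$ lists the reciprocal roots of $Q_1$, padded with zeros to length $S+r$. For $k\in H^2$,
$$\langle F\bar h,\Theta_{\mathbf a'}k\rangle=\langle F,\Theta_{\mathbf a'}hk\rangle=0 .$$
Thus $\mathcal P_+(fg)\in X_{\mathbf a'}$. By (4) and Lemma 3,
$$(1+2\varepsilon)L(c)+2\varepsilon\ \ge\ \int|f-z^K|^2|g|^2dm-\varepsilon\ \ge\ \int v\,dm-2\varepsilon-\lambda\frac{S+r}{K+1}.$$
Let $K\to\infty$ and then $\varepsilon\to0$. The bound follows because $\int v\,dm=\lambda\tau+\int_\tau^1w^*$.

*Upper bound.* Fix $0<\tau'<\tau$. Choose a set $E$ that carries $\mu_s$, with $m(E)=\tau'$ and $\int_Ew\,dm=\int_0^{\tau'}w^*$. Let $E'\subset E$ be compact, and cover it by a finite union $U$ of open arcs with $m(U)<\tau$. Take a smooth $\varphi:\mathbb T\to[0,1]$, supported in $U$ and equal to one on $E'$.

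Choose $\varepsilon$ with $(1+\varepsilon)m(U)<\tau$. The network of Lemma 6 has at most $Nm(U)+O(1)$ nonzero weights, which is at most $S$ for large $K$. Since $\sum_t|t||\hat\varphi(t)|<\infty$, we have $\Delta\to0$ uniformly. By (3),
$$\limsup L_{\mathbb C}(S,K)^{1/2}\le\mu(\mathbb T\setminus E')^{1/2}+\frac1{e^\alpha-1}.$$
Let $\alpha\to\infty$, $\mu(E\setminus E')\to0$ and $\tau'\to\tau$. ∎

The networks in this upper bound have $\gamma_{p,q}\le e^\alpha$. With complex modes, any fixed excess loss is therefore reached with a capacity independent of $K$.

**Theorem 2 (Real modes).** Let the input be regular. Suppose $K\to\infty$ and $S/K\to\tau\in(0,1)$, and put $\theta=\arcsin\tau$. Then
$$L_{\mathbb R}(S,K)\to\min_{0\le t\le\theta}\mu\{t<|\omega|<t+\pi-\theta\},\qquad L_+(S,K)\to\mu\{|\omega|>\theta\}.$$

*Proof. Lower bounds.* Take nearly optimal networks $c_K\in X_{\mathbf a}$ along a subsequence that attains the lower limit. Pass to a further subsequence along which $K^{-1}\sum_s\delta_{a_s}$ converges weakly to a measure $\nu$ on $[-1,1]$ of mass $\tau$. Then $d_{\mathbf a}/K\to d=\int d_a\,d\nu(a)$, locally uniformly on $\{\sin\omega\ne0\}$.

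The function $c_KG/\Theta_{\mathbf a}=PG/\prod_s(z-a_s)$ is bounded and analytic outside the disc, including at infinity. Its norm in $L^2(m)$ is at most $2$. Cauchy–Schwarz applied to its power series in $1/z$ gives
$$|(c_KG)(e^{y+i\omega})|\le2(1-e^{-2y})^{-1/2}\,|\Theta_{\mathbf a}(e^{y+i\omega})| .$$
Near a nonreal point of $\mathbb T$, the second derivatives of $\log|(z-a)/(1-az)|$ are bounded uniformly in $a\in(-1,1)$. Taylor's formula and the Cauchy–Riemann equations give there
$$\log|\Theta_{\mathbf a}(e^{y+i\omega})|\le y\,d_{\mathbf a}(\omega)+CSy^2 .$$
Thus every $\omega_0$ with $\sin\omega_0\ne0$ and $d(\omega_0)<1$ is slow. As $d$ is even, Lemma 4 and Lemma 5(i) give both lower bounds.

*Upper bounds.* Take $0<\omega_1<\omega_2<\pi$ with $\omega_2-\omega_1>\pi-\theta$, so that $\sin(\omega_2-\omega_1)<\tau$. Divide the $S$ modes between the two values in Lemma 5(ii), in the proportions given there. Then $d_{\mathbf a}/K$ converges uniformly to a function $d$ that exceeds one on $\{|\omega|\le\omega_1\}\cup\{|\omega|\ge\omega_2\}$.

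Apply Lemma 7 with $\varphi$ equal to one on this set and supported in $\{d>1\}$. We obtain
$$\limsup L_{\mathbb R}(S,K)\le\mu\{\omega_1<|\omega|<\omega_2\}.$$
Let $(\omega_1,\omega_2)$ tend to a minimizing pair $(t,t+\pi-\theta)$. For $L_+$, use the single value in Lemma 5(iii) and let $\omega_1\uparrow\theta$. ∎

**Theorem 3 (Real modes with bounded capacity).** Let the input be regular, $\beta>0$ and $p,q\in[1,\infty]$. If $K\to\infty$ and $1\le D=o(K)$, then
$$L^{\rm cap}_{\mathbb R}(e^{\beta K},D,K)\to\mu\{|\sin\omega|>2\beta/\pi\}.$$
Any fixed excess over this limit is reached by one layer with $O(K)$ modes and real weights.

*Proof. Lower bound.* Fix $0<h<\pi/2$. On the strip $\zeta=x-iv$, $0\le v\le h$, put
$$z(\zeta)=\frac{1+ie^\zeta}{1-ie^\zeta}.$$
The line $v=0$ maps onto the upper half of $\mathbb T$, with $x=\log\tan(\omega/2)$ and $d\omega=\operatorname{sech}x\,dx$. Points with $v>0$ map outside the disc. The image of the strip is bounded, and its closure meets $\mathbb R$ only at $\pm1$. Each $c_KG$ is therefore bounded on it. A direct computation gives
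$$\sin\arg z(\zeta)=\frac{\cos v}{\sqrt{\sinh^2x+\cos^2v}}\ge e^{-|x|}\cos h.\tag{5}$$

For $x_0$ in a fixed bounded set, consider
$$F(\zeta)=(c_KG)(z(\zeta))\,\exp\big(-i\beta K\zeta/h-D(\zeta-x_0)^2\big).$$
On $v=0$, its norm in $L^2(dx)$ is at most $C\|c_K\|_{L^2(\mu)}\le2C$. On $v=h$, the factor $e^{-\beta K}$ cancels the capacity. Lemma 2 and (5) give
$$|F(x-ih)|\le(\cos h)^{-D}\exp\big(D(|x|+h^2-(x-x_0)^2)\big),$$
so the norm of $F$ on this line is at most $e^{CD}$.

The function $F$ has Gaussian decay in the strip, so Cauchy's formula over the two boundary lines applies. By Cauchy–Schwarz, $|F(x_0-iv)|\le e^{CD}v^{-1/2}$ for $0<v\le h/2$. Hence
$$|(c_KG)(z(x_0-iv))|\le v^{-1/2}\exp(CD+\beta Kv/h).$$
Near any $\omega_0\in(0,\pi)$, the point $e^{y+i\omega}$ has $v=y/\sin\omega+O(y^2)$. Since $D=o(K)$, the frequency $\omega_0$ is slow whenever $h\sin\omega_0>\beta$.

The lower half of $\mathbb T$ is treated by reflection. As $h<\pi/2$ is arbitrary, all frequencies with $|\sin\omega|>2\beta/\pi$ are slow. Lemma 4 gives the lower bound.

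*Upper bound.* We use modes that are equally spaced in the coordinate $\ell$ of (1). Such points are classical in rational approximation (Newman, 1964; Stenger, 1993).

Fix $0<\beta'<\beta$ and a smooth even $\varphi:\mathbb T\to[0,1]$ with compact support in $\{0<|\sin\omega|<2\beta'/\pi\}$. Put $\kappa=\pi^2/(2\beta'K)$. For a constant $M$, take the modes $a_j=-\tanh(j\kappa/2)$ with $|j\kappa|\le M$. Their number $S$ is $O(K)$. By (1), locally uniformly on $(0,\pi)$,
$$\frac{d_{\mathbf a}(\omega)}K\to\frac{2\beta'}{\pi^2\sin\omega}\int_{-M}^M\operatorname{sech}(x-\ell)\,d\ell .$$
The integral tends to $\pi$ as $M\to\infty$. For a large fixed $M$, Lemma 7 therefore gives $c=\sum_jb_j/(1-a_jz)$ with real $b_j$, $\|c\|\le1$ and $L(c)\to\int(1-\varphi)^2d\mu$.

It remains to bound the weights. Let $\Theta_j$ be $\Theta_{\mathbf a}$ with the $j$th factor removed, and let $f_j=\Theta_j/(1-a_jz)$. The identity $\langle f,(1-az)^{-1}\rangle=f(a)$, valid for $f\in H^2$ and real $a$, gives
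$$\langle f_j,c\rangle=\frac{b_j\Theta_j(a_j)}{1-a_j^2},\qquad\|f_j\|=(1-a_j^2)^{-1/2}.$$
So $|b_j|\le1/|\Theta_j(a_j)|$. The $k$th factor of $\Theta_j(a_j)$ has modulus $\tanh(|j-k|\kappa/2)$. Consequently,
$$-\log|\Theta_j(a_j)|\le2\sum_{n\ge1}\log\coth\frac{n\kappa}2\le\frac2\kappa\int_0^\infty\log\coth\frac t2\,dt=\frac{\pi^2}{2\kappa}=\beta'K .$$
Thus $\gamma_{p,q}=S^{1/p^*}\|b\|_p\le Se^{\beta'K}\le e^{\beta K}$ for large $K$. Let $\varphi$ increase to the indicator of $\{0<|\sin\omega|<2\beta'/\pi\}$, and then let $\beta'\to\beta$. ∎

**Corollary 1 (Nonnegative modes).** Under the assumptions of Theorem 3,
$$L^{\rm cap}_+(e^{\beta K},D,K)\to\mu\{|\sin(\omega/2)|>\beta/\pi\}.$$

*Proof.* The loss of $c(z)$ at delay $K$ equals the loss of $c(z^2)$ at delay $2K$ for the regular density $w(z^2)$. For $a\ge0$,
$$\frac1{1-az^2}=\frac{1/2}{1-\sqrt a\,z}+\frac{1/2}{1+\sqrt a\,z}.$$
This substitution doubles $k_i$ and multiplies $\|R_i\|_{p,q}$ by $2^{-1/p^*}$, so it preserves the capacity. Theorem 3, with delay $2K$ and exponent $\beta/2$, gives the lower bound.

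For the upper bound, take the one-layer network supplied by that theorem. Its even part is $\sum_jb_j/(1-a_j^2z^2)$, which has no larger loss by convexity. As a function of $z^2$, it is a network with nonnegative modes and the same capacity. ∎

Finally, we return to the regime studied by François et al. (2025).

**Theorem 4 (Few modes).** Let $S\to\infty$ and $S/K\to0$.

(i) If $\mu=w\,m$ with $w=|g|^2$, where $g$ is rational without poles in the closed disc, then
$$1-L_{\mathbb C}(S,K)\sim\|w\|_\infty\,S/K .$$

(ii) For white noise,
$$1-L_{\mathbb R}(S,K)\sim1-L_+(S,K)\sim S/(\pi K).$$

*Proof.* (i) Let the numerator and denominator of $g$ have degrees at most $r_0$. For any network $c$ with $S$ modes, $cg\in X_{\mathbf a'}$ for a list $\mathbf a'$ of length $S+r_0$. By Lemma 3, the recall is at most $\|w\|_\infty(S+r_0)/(K+1)$.

For the converse, let $\omega_0$ maximize $w$, and let $\Phi:\mathbb R\to[0,1]$ be smooth with support in $(0,1)$. Use Lemma 6 with
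$$\sigma=S/N,\qquad\varphi(\omega)=\Phi\big((\omega-\omega_0)/(2\pi\sigma)\big),$$
extended periodically. At most $S$ weights are nonzero.

We have $|\hat\varphi(t)|\le C\sigma(1+\sigma|t|)^{-3}$. The coefficients of $\Delta_t$ thus have total modulus at most $CK^{-1}(1+\sigma|t|)^{-2}$. Summing over all $t$ gives $\|\hat\Delta\|_{\ell_1}\le C/S$. Summing over one residue class modulo $N$ gives $\|\hat\Delta\|_{\ell_\infty}\le C/K=o(\sigma)$. Hence $\|\Delta\|^2=o(\sigma)$. Since $\hat w\in\ell_1$, we also have
$$\int\frac{\Delta\,z^{-K}w}{1-r^Nz^N}\,dm=o(\sigma).$$
The other term in (3) is bounded by $\varphi/(e^\alpha-1)$. Therefore
$$1-L(c)=\int\big(2\operatorname{Re}(cz^{-K})-|c|^2\big)w\,dm=\sigma\Big(\|w\|_\infty\int(2\Phi-\Phi^2)+O(e^{-\alpha})+o(1)\Big).$$
The constant in $O(e^{-\alpha})$ depends only on $w$. Let $\alpha\to\infty$, $\Phi\to\mathbf 1_{(0,1)}$ and $\varepsilon\to0$.

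(ii) By Lemma 1, the best recall with real modes $\mathbf a$ is $\|\Pi z^K\|^2=\|\mathcal P_-F\|^2$, where $F=\overline{\Theta_{\mathbf a}}z^K$. Fix $\eta\in(0,1/2)$. Partition $\mathbb T$ into
$$I=\{d_{\mathbf a}<(1-\eta)K\},\qquad J=\{d_{\mathbf a}\ge(1+\eta)K\},$$
and the remainder $Y$.

By convexity in $\cos\omega$, each of $I$ and $J$ is a union of at most four arcs on which $d_{\mathbf a}$ is monotone. The phase of $Fz^{-n}$ has derivative $K-d_{\mathbf a}-n$. Van der Corput's lemma gives the bound $C/(\eta K+|n|)$ for the $n$th coefficient of $\mathbf 1_IF$ when $n<0$, and of $\mathbf 1_JF$ when $n\ge0$. So $\|\mathcal P_-(\mathbf 1_IF)\|$ and $\|\mathcal P_+(\mathbf 1_JF)\|$ are $O((\eta K)^{-1/2})=o(\sqrt{S/K})$. It follows that
$$\sqrt{m(J)}-\sqrt{m(Y)}-o(\sqrt{S/K})\le\|\mathcal P_-F\|\le\sqrt{m(J\cup Y)}+o(\sqrt{S/K}).$$

By Lemma 5(i), every real list satisfies $m(J\cup Y)\le\frac1\pi\arcsin\frac S{(1-\eta)K}$. By Lemma 5(iii), a list of $S$ equal positive modes achieves $m(J)\ge\frac1\pi\arcsin\frac S{(1+\eta)K}$, and then $m(Y)=O(\eta S/K)$. Letting $\eta\to0$ proves the claim. ∎

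## 4 Examples

We evaluate the theorems on the two input models of François et al. (2025). All numbers come from the formulas above.

**White noise.** Theorem 4 shows that their bound $S/(K+1)$ is asymptotically attained, which closes the gap of a factor two. With real modes, the limiting loss $1-\arcsin(\tau)/\pi$ tends to $1/2$ as $\tau\uparrow1$. The optimal loss is zero for $S\ge K+1$, so the limit jumps at $\tau=1$.

**Autoregressive input.** For covariance $\rho^{|k|}$ with $0\le\rho<1$, we have $w=|g|^2=d_\rho$, where $g=\sqrt{1-\rho^2}/(1-\rho z)$. Apply Lemma 3 with the list $(\mathbf a,\rho)$, and note that $\int d_\rho^2\,dm=\frac{1+\rho^2}{1-\rho^2}\le\frac1{1-\rho}$. This gives
$$1-L_{\mathbb C}(S,K)\le\frac{(1+\rho)S+1}{(1-\rho)(K+1)}.$$
The bound improves $3S/((1-\rho)K)$ for all $S,K\ge1$, and Theorem 4 shows that its leading constant is sharp.

When $S/K\to\tau<1$, the limiting recall is
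$$\frac2\pi\arctan\Big(\frac{1+\rho}{1-\rho}\tan\frac\Omega2\Big),$$
where $\Omega=\pi\tau$ for complex modes and $\Omega=\arcsin\tau$ for real modes.

| Input and modes | $\tau=0.1$ | $\tau=0.25$ | $\tau=0.5$ | $\tau=0.9$ |
|---|---|---|---|---|
| $\rho=0$, complex | 0.10 | 0.25 | 0.50 | 0.90 |
| $\rho=0$, real | 0.03 | 0.08 | 0.17 | 0.36 |
| $\rho=0.9$, complex | 0.80 | 0.92 | 0.97 | 0.99 |
| $\rho=0.9$, real | 0.48 | 0.75 | 0.88 | 0.95 |

**Dependence on the capacity.** For every regular input, the loss with real modes vanishes in the limit if and only if $\beta\ge\pi/2$. With nonnegative modes the threshold is $\pi$. These correspond to capacities of about $4.81^K$ and $23.1^K$, so allowing negative modes halves the exponent. The constant $\pi/2$ also governs the ill-conditioning of Laplace inversion (McWhirter and Pike, 1978).

## 5 Conclusion

We determined the asymptotically optimal loss of linear recurrent networks on the copy task. With complex modes, $S$ states at delay $K$ perform like a Fourier layer that keeps $S$ freely chosen frequencies out of $K$. Real modes can serve only two bands, around $0$ and $\pi$. Their widths are fixed exactly by the number of modes or by the group-norm capacity.

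The analysis concerns scalar inputs and linear time-invariant networks, so it does not cover input-dependent gates or nonlinearities between layers. It describes the best networks, and not those found by training. For real modes, the case where the state budget and the capacity budget are both active remains open, as does depth proportional to $K$.
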